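\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Simulation of Raw Outputs from Hard Labels for Regular Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Raw Outputs from Hard Labels}
\institute{}
\maketitle

\begin{abstract}
A binary ReLU classifier in the hard-label setting returns only the sign of its raw output $f(x)$. We give a randomized polynomial-time algorithm that computes $c\,f(x)$ exactly from such labels, for one fixed $c>0$, without first extracting the weights. It needs exact arithmetic, two inputs of opposite signs, and a regularity condition along the segments that it follows. Roughly, the condition says that nearly critical neurons have nearly orthonormal gradients and are weakly and generically coupled.

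We prove the condition, with high probability around any prescribed set of subexponentially many bounded inputs, for generic networks close to a Gaussian initialization. The minimum width $w$, input layer included, must be large, and there may be at most $w^{1.01}$ neurons, so the depth can grow as $w^{0.01}$. For these networks we also obtain a polynomial-time hard-label extraction attack. Given unlabeled samples from any fixed bounded distribution under which each sign has probability at least $\delta$, it returns a network that equals $c\,f$ on all but a $\delta$ fraction of inputs.
\end{abstract}

\section{Introduction}

Model extraction asks how much of a neural network can be reconstructed from its answers to chosen inputs. Carlini, Jagielski and Mironov~\cite{CJM} treated it as a problem of cryptanalysis, and attacks are now classified by what the oracle returns. The taxonomy of Jagielski et al.~\cite{Jag} runs from the raw output $f(x)$ at one end to the predicted label at the other.

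\paragraph{\textup{\textbf{Raw-Output Setting.}}}
Raw outputs give derivatives, and a jump of the derivative reveals an input at which a neuron changes state. The attacks of~\cite{Jag,RK,CJM,CM} all start there. Polynomial running time has been proved for one hidden layer~\cite{CKM,DG} and for a class of networks with two hidden layers~\cite{DG}.

\paragraph{\textup{\textbf{Hard-Label Setting.}}}
Chen, Dong, Guo, Shen, Wang and Wang~\cite{Chen} gave the first attack that recovers a multiple $c\,f$ from labels. They call the set of affine pieces of $f$ the \emph{model signature}. Labels reveal a piece only where it meets the decision boundary, and only up to a positive factor that differs from piece to piece. Their attack reconstructs the network from these \emph{normalized} pieces in time about $2^{n^2}$ for $n$ neurons.

Carlini et al.~\cite{CCHRS} then used the bends of the decision boundary to obtain an attack that is polynomial under heuristic assumptions. It has since been made faster and more reliable~\cite{ZChen,Tang,IMT2}. Ito, Miura and Todo~\cite{IMT1} gave evidence that one of its assumptions fails as the depth grows, because some neurons almost never change state. Their cross-layer method addresses this and is supported by experiments. We know of no published hard-label attack with a proven polynomial bound at growing depth.

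All these attacks learn raw outputs only at the end, after peeling off every layer, and each step of the raw-output attacks has had to be redesigned for labels. The distance to the decision boundary is a useful proxy for the raw output~\cite{CC}, but it is not exact, and differential attacks need exact values. This suggests the following question.
\[
\text{\emph{Can a hard-label oracle be turned directly into an exact raw-output oracle?}}
\]

\subsection{Our Results and Techniques}

\subsubsection{Results.}
Some hypothesis is necessary. With $\sigma(t)=\max(t,0)$, the networks $\sigma(x_1)-\sigma(x_2)-1$ and $\sigma(x_1+1)-\sigma(x_2)-2$ have the same labels and are not proportional. We give a deterministic condition, \emph{regularity}, under which the answer is yes for any feed-forward ReLU network with a scalar output (Theorem~\ref{thm:sim}). Regularity also yields an extraction attack (Theorem~\ref{thm:ext}). We then verify it for the following family.

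Consider fully connected networks with input dimension $d_0$, hidden widths $d_1,\dots,d_k$ and one output. Put $n=d_1+\dots+d_k$ and $w=\min(d_0,\dots,d_k)$. The \emph{initialization} $\theta_0$ has independent centered Gaussian entries. The variance is $1/d_0$ in the first weight matrix, $2/d_{\ell-1}$ in the $\ell$-th one for $\ell>1$ as in~\cite{He}, and $1$ for the biases. Parameters $\theta=(A^{(\ell)},b^{(\ell)})_{\ell\le k+1}$ are \emph{close} to $\theta_0$ if, for all $\ell$,
\begin{equation}\label{eq:close}
\sqrt{d_{\ell-1}}\,\|A^{(\ell)}-A_0^{(\ell)}\|\le w^{0.01},\qquad
\|b^{(\ell)}-b_0^{(\ell)}\|\le w^{0.01}.
\end{equation}
Norms are Euclidean for vectors and spectral for matrices. The budget $w^{0.01}$ exceeds the typical size $O(\sqrt k)$ of the output, so it suffices, for instance, to balance the two classes.

We also require $\theta$ to be \emph{generic} (Definition~\ref{def:generic}). This holds with probability at least $1-2^{3-n}$ if the lowest $4n$ bits of every parameter are random. A \emph{$\beta$-bit} number is an element of $2^{-\beta}\mathbb Z\cap[-2^\beta,2^\beta]$.

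\begin{theorem}\label{thm:main}
Let $w$ be sufficiently large, $n\le w^{1.01}$ and $d_0\le\exp(w^{0.08})$. Let the victim $f$ have generic $\beta$-bit parameters $\theta$ close to $\theta_0$, which may be chosen with knowledge of $\theta_0$. Suppose that its labels are computed exactly.
\begin{enumerate}
\item[(a)] Fix, independently of $\theta_0$, a set $X$ of at most $\exp(w^{0.09})$ points of norm at most $2\sqrt{d_0}$. Let $X^+$ be the set of rational points within distance $w^{0.05}$ of $X$. With probability at least $1-\exp(-w^{0.1})$ over $\theta_0$, the following holds for all such $\theta$. Given $x_\pm\in X^+$ with $f(x_+)>0>f(x_-)$, a hard-label algorithm fixes $c>0$ and answers adaptively chosen queries $x\in X^+$ with exactly $c\,f(x)$. The set-up and each answer fail with probability at most $2^{-\lambda}$, and take time polynomial in $n,d_0,\beta,\lambda$ and the bit lengths of $x_\pm,x$.
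\item[(b)] Fix, independently of $\theta_0$, a distribution $\mu$ on $\beta$-bit points of norm at most $2\sqrt{d_0}$, and let $\exp(-w^{0.08})\le\delta\le1/2$. From fresh unlabeled samples of $\mu$, a hard-label algorithm constructs, in time polynomial in $n,d_0,\beta,1/\delta$, a ReLU network $\widehat f$ with skip connections and at most $n$ neurons. With probability at least $1-2\exp(-w^{0.1})$, if $\{f>0\}$ and $\{f<0\}$ both have mass at least $\delta$, then
\[
\Pr\nolimits_{x\sim\mu}\big[\widehat f(x)=c\,f(x)\big]\ge1-\delta\quad\text{for some }c>0.
\]
\end{enumerate}
\end{theorem}

By part (a), every raw-output algorithm whose queries stay in $X^+$ can be run unchanged against $c\,f$ using labels alone. This covers, for example, searching polynomially many random segments for critical points and perturbing the points found. Part (b) is $(\varepsilon,\delta)$-functional equivalence in the sense of~\cite{Chen} with $\varepsilon=0$. It makes no assumption on how often any neuron changes state.

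The results are asymptotic. The constants are large, the queries have polynomially many bits, and we report no experiments. We do not recover the original weights, and we do not claim that networks trained far from their initialization are regular.

\paragraph{\textup{\textbf{Techniques.}}}
The main step is to undo the normalization of the model signature. Four facets of the decision boundary meet where two neurons $i,j$ are critical, and their four equations satisfy one linear relation. A ratio of two coefficients of this relation equals
\[
a_i\,(1+m_{ij}),
\]
where $a_i$ is the unknown scale of the facet across neuron $i$, and $m_{ij}$ measures the influence of $j$ on $i$. The influence vanishes whenever $j$ does not feed $i$. So $a_i$ is the one value that repeats as $j$ varies, and the other values give the influences. From these data we build a small network, a \emph{chart}, that agrees with the victim on an open ball \emph{away} from the boundary. Overlapping charts carry one scale along a path. They can also carry any hidden neuron, after which extraction is linear algebra.

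Several ingredients come from earlier work. The case $m_{ij}=0$ of the identity is the intersection of two dual spaces in~\cite{CCHRS}. Following a neuron's boundary, and reading dependencies from its bends, goes back to~\cite{RK}. Regularity is a restricted isometry condition~\cite{CT}, and the stability of gradients that it implies is familiar for random networks~\cite{ALS,BBC}. The final fit uses the abs-normal form~\cite{Gri} and, as in~\cite{CKM,DG}, absorbs unknown neuron signs into linear terms.

\subsubsection{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:aux} fix the model and define regularity. Section~\ref{sec:overview} outlines the attack. Section~\ref{sec:ideal} proves it correct given two geometric operations, which Section~\ref{sec:inst} implements with label queries. Section~\ref{sec:random} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

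\subsection{Basic Definitions and Notations}

\begin{definition}[ReLU Network]
A network has neurons $1,\dots,n$ and an output index $o=n+1$. For $x\in\R^{d_0}$,
\[
z_j(x)=A_jx+b_j+\sum_{i<j}W_{ji}\,\sigma(z_i(x)),\qquad f=z_o .
\]
Here $W$ is strictly lower triangular of order $n+1$. Neuron $i$ is \emph{terminal} if $W_{ji}=0$ for all $j\ne o$. It is \emph{critical} at $x$ if $z_i(x)=0$.
\end{definition}

Layered networks are a special case, in which the neurons of the last hidden layer are terminal.

\begin{definition}[Activation Pattern and Model Signature~\cite{Chen}]
The pattern $P(x)\in\{0,1\}^n$ has $P(x)_i=1$ exactly when $z_i(x)>0$. For any $P\in\{0,1\}^n$, let $z_j^P$ be the affine function obtained by replacing $\sigma$ at each neuron $i$ with multiplication by $P_i$. The functions $f^P=z_o^P$ form the model signature.
\end{definition}

The \emph{cell} $\{x:P(x)=P\}$ is convex, because by induction it is cut out by the signs of the affine functions $z_i^P$. We write $P\oplus T$ for $P$ with the bits in $T$ flipped. Put
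\[
D_P=\operatorname{diag}(P,0),\quad G^P=(I-WD_P)^{-1},\quad J^P=G^PA,\quad L^P=G^PW .
\]
The row $J_j^P$ is the gradient of $z_j^P$. The entry $L^P_{ji}$ is the influence of the output of neuron $i$ on $z_j$, and it vanishes unless $i<j$. We abbreviate $g_i^P=L^P_{oi}$.

Let $e_i(x)=\sigma(z_i(x))-P_iz_i(x)$ and $e_o=0$. Thus $e_i(x)=|z_i(x)|$ if $P(x)_i\ne P_i$, and $e_i(x)=0$ otherwise. Solving $z=Ax+b+WD_Pz+We$, and the corresponding equation for another pattern $Q$, gives
\begin{align}
z(x)&=z^P(x)+L^Pe(x),\label{eq:flip}\\
z^Q&=z^P+L^P(D_Q-D_P)\,z^Q.\label{eq:patterns}
\end{align}

For a matrix $M$, let $\|M\|_s$ be the largest spectral norm of a submatrix with at most $s$ rows and at most $s$ columns. A set used as a subscript selects coordinates or rows. The closed ball of center $x$ and radius $r$ is $\Ball(x,r)$.

\subsection{Adversarial Goals and Assumptions}

A \emph{simulation} returns $c\,f(x)$ on request, for a fixed $c>0$, and may query the oracle to do so. An \emph{extraction} returns a network that needs no further queries. We make the following assumptions.
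\begin{itemize}
\item \textbf{Hard labels.} The oracle tells whether $f(x)>0$.
\item \textbf{Full-domain inputs.} Any rational $x$ may be queried.
\item \textbf{Exact arithmetic.} The parameters are $\beta$-bit numbers and the oracle does not round. The adversary's time is counted in bit operations.
\item \textbf{Known sizes.} The adversary knows $n,d_0,\beta$ and the numbers $H,\alpha$ below. It need not know the architecture.
\end{itemize}

\section{Auxiliary Concepts}\label{sec:aux}

\subsection{Non-degenerate Pattern and Plain Point}

\begin{definition}[Non-degenerate Pattern]
A pattern $P$ is non-degenerate if:
\begin{enumerate}
\item[(N1)] the affine functions $f^P$ and $f^Q$ are linearly independent for every $Q\ne P$;
\item[(N2)] for every neuron $i$, the nonzero numbers among $L^P_{ij}/g_j^P$, $j=1,\dots,n$, are pairwise distinct.
\end{enumerate}
\end{definition}

By~\eqref{eq:patterns}, $f^{P\oplus\{j\}}=f^P\pm g_j^Pz_j^P$. So (N1) implies $g_j^P\ne0$, and (N2) makes sense.

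A zero $p$ of $f$, with pattern $P$, is \emph{plain} if $J_o^P\ne0$ and $f^Q(p)\ne0$ for all $Q\ne P$. The same formula shows that no neuron is critical at a plain point. Let $\Pi_0$ be the orthogonal projection onto $(J_o^P)^\perp$, and define
\[
\omega_i=-\frac{\Pi_0J_i^P}{z_i(p)},\qquad \varphi(v)=\max_{i\le n}\ip{\omega_i}{v}.
\]
For $v\perp J_o^P$ we have
\begin{equation}\label{eq:facet}
f^P(p+v)=0,\qquad z_i^P(p+v)=z_i(p)\big(1-\ip{\omega_i}{v}\big).
\end{equation}
The facet of the decision boundary around $p$ is therefore given by $\varphi(v)\le1$.

\subsection{Regular Point}

Put $K=\lceil\sqrt{2\ln(64n)}\,\rceil$. Fix rational numbers $H>0$ and $0<\alpha\le10^{-5}/K$, and set
\[
\tau=1000\,\alpha H,\qquad
\Delta_s(P)=\max\big(\|J^P(J^P)^\top-I\|_s,\ \|L^P\|_s\big).
\]
The number $H$ bounds the pre-activations, and $\tau$ is the threshold below which a neuron counts as nearly critical.

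\begin{definition}[Regular Point]
A point $x$ is regular if there are $u\in\R^{n+1}$ and integers $1\le s\le s'$ with the following properties, where $\bar P$ is the pattern with $\bar P_i=1$ exactly when $u_i>0$.
\begin{enumerate}
\item[(R1)] $\|z^{\bar P}(x)-u\|\le H$, and $|u_j|\le H$ for all $j$.
\item[(R2)] $\Delta_s(\bar P)\le\alpha$, and $\|u_T\|>20H$ for every set $T$ of $s$ neurons.
\item[(R3)] $\Delta_{s'}(\bar P)\le1/(100K)$, and $s'\ge\alpha^{-2}+\#\{i\le n:|u_i|\le11K\tau\}$.
\item[(R4)] At least $\alpha^{-2}$ terminal neurons have $|u_i|\le\tau/10$.
\item[(R5)] Every pattern that occurs in $\Ball(x,10H)$ is non-degenerate.
\end{enumerate}
We write $\Omega$ for the set of points within distance $H$ of a regular point.
\end{definition}

The simplest choice is $u=z(x)$. Allowing other $u$ lets us treat perturbed weights. The adversary never needs to know $x$, $u$, $s$ or $s'$.

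\begin{lemma}\label{lem:ball}
Let $x$ satisfy (R1)--(R3), and let $Q,Q'$ occur in $\Ball(x,10H)$.
\begin{enumerate}
\item[(a)] $|\ip{J_i^Q}{J_j^{Q'}}-\mathbf 1_{i=j}|\le4\alpha$ for all $i,j\le n+1$.
\item[(b)] $\|J^Q(J^Q)^\top-I\|_{s'}\le1/(25K)$.
\item[(c)] If $\|y-x\|\le2H$, then $|z_j(y)|\le4.1H$ for all $j$, and fewer than $\alpha^{-2}/1000$ indices have $|z_j(y)-u_j|>\tau/10$.
\item[(d)] Every $z_l$ is $1.01$-Lipschitz on $\Ball(x,10H)$. If $y$ and $y'=y+\sum_jt_jJ_j^Q$ lie in this ball, then $|z_l(y')-z_l(y)-t_l|\le4\alpha\sum_j|t_j|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.\qed
\end{proof}

\subsection{Chart}

A \emph{waypoint} is a rational point, within distance $2H$ of a regular point, at which no neuron is critical.

\begin{definition}[Chart]
A chart at a waypoint $y$ is a ReLU network whose neurons correspond to a set $S$ of neurons of the victim, such that on $\Ball(y,\tau/4)$:
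\begin{itemize}
\item its output is a fixed positive multiple of $f$;
\item its pre-activations are fixed nonzero multiples of the $z_i$, $i\in S$;
\item no neuron outside $S$ is ever critical.
\end{itemize}
\end{definition}

The adversary does not learn the indices in $S$. At any waypoint $y'$ in the interior of the ball, the chart displays the corresponding multiples of the affine functions $f^{P(y')}$ and $z_i^{P(y')}$. By Lemma~\ref{lem:ball}(a), distinct neurons have non-parallel gradients at $y'$. A multiple of $z_i^{P(y')}$ therefore identifies neuron $i$ in any other chart that covers $y'$ and contains $i$.

\section{Overview of Our Attacks}\label{sec:overview}

The oracle is used only through two operations.
\begin{itemize}
\item \textsc{Cross} takes a finite set of rational points, among which $f$ takes both a positive and a negative value. Every point of every segment between them must be within distance $9H$ of a regular point. It translates the set by a vector of norm at most $\tau/1000$, so small that no nonzero $z_j$ changes sign at a point of the set. It returns a plain point $p$ on a translated segment, and a positive multiple of $f^{P(p)}$.
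\item \textsc{Gauge} takes an output of \textsc{Cross} and a rational $v\perp J_o^{P(p)}$. It decides whether $\varphi(v)>1$. If so, and if a single neuron $i$ attains the maximum, it returns $\omega_i$.
\end{itemize}

\paragraph{\textup{\textbf{Attack Process.}}}
At a waypoint $y$, the adversary holds $c\,f^{P(y)}$. It may also hold a nonzero multiple of $z_j^{P(y)}$ for one \emph{tracked} neuron $j$.
\begin{enumerate}
\item[$\cdot$] \textbf{Step 1: move to the boundary.} Reach a plain point $p$ at which $j$ is nearly critical, while the other neurons barely change.
\item[$\cdot$] \textbf{Step 2: collect the nearly critical neurons.} Find them with random rays inside the facet of $p$.
\item[$\cdot$] \textbf{Step 3: recover a partial normalized signature.} Visit the facets obtained by flipping one or two of these neurons.
\item[$\cdot$] \textbf{Step 4: undo the normalization.} Compute scales and influences, and assemble a chart at $y$.
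\item[$\cdot$] \textbf{Step 5: advance.} Read the data for the next waypoint from the chart.
\end{enumerate}

\section{Idealized Hard-Label Attacks}\label{sec:ideal}

In Sections~\ref{sec:move}--\ref{sec:scale} we fix a waypoint $y$ and a regular point $x$ with $\|y-x\|\le2H$. If no neuron is tracked, the statements about the tracked neuron are omitted.

\subsection{Moving to the Decision Boundary}\label{sec:move}

\begin{lemma}\label{lem:move}
One call of \textsc{Cross} finds a plain point $p\in\Ball(x,8.1H)$ such that $|z_j(p)|\le\tau/2$ for the tracked neuron $j$, and $|z_l(p)-z_l(y)|\le\tau/2$ for every other neuron $l$.
\end{lemma}
\begin{proof}
Let $Q=P(y)$ and $T=\{o,j\}$. The adversary computes the orthogonal projection $y_1$ of $y$ onto $\{z_T^Q=0\}$. Write $y_1=y+\sum_{l\in T}t_lJ_l^Q$, so that $J_T^Q(J_T^Q)^\top t=-z_T(y)$. Parts (a) and (c) of Lemma~\ref{lem:ball} give
\[
|t_l|\le4.2H,\qquad |z_l(y)+t_l|\le34\alpha H\quad(l\in T),\qquad\|y_1-y\|\le6H .
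\]
By part (d), $|z_l(y_1)|\le68\alpha H<\tau/10$ for $l\in T$, and $|z_l(y_1)-z_l(y)|<\tau/10$ for $l\notin T$.

Let $\gamma$ be a positive rational multiple of $J_o^Q$ with norm in $[0.99,1.01]$. By part (d), $f$ is positive at $y_1+\tau\gamma/5$ and negative at $y_1-\tau\gamma/5$. Apply \textsc{Cross} to these two points. Then $\|p-y_1\|\le0.21\tau$, and the Lipschitz bound finishes the proof.\qed
\end{proof}

From now on $P=P(p)$, and we drop the superscript $P$ from $J$, $L$ and $g$.

\subsection{Collecting the Nearly Critical Neurons}

\begin{lemma}\label{lem:collect}
With $O(n(\lambda+\log n))$ calls of \textsc{Gauge}, and except with probability $2^{-\lambda}$, the adversary finds the vectors $\omega_i$ for a set $S$ of neurons with
\[
\{i:|z_i(p)|\le\tau\}\subseteq S\subseteq\{i:|z_i(p)|\le9K\tau\}.
\]
The set $S$ has at most $s'-3$ elements. It contains the tracked neuron and at least three terminal neurons.
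\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:move} and~\ref{lem:ball}(c), all but at most $1+\alpha^{-2}/1000$ neurons satisfy $|z_i(p)-u_i|\le0.6\tau$. So (R3) bounds the size of the right-hand set by $s'-3$, and (R4) puts three terminal neurons in the left-hand set. The tracked neuron lies in the left-hand set by Lemma~\ref{lem:move}.

Start with $S=\emptyset$ and repeat the following trial. Let $\Pi$ project onto the orthogonal complement of $J_o$ and the $\omega_i$, $i\in S$. Draw $\xi$ uniformly from the grid $(2^{-N}\mathbb Z\cap[-1,1])^{d_0}$, and call \textsc{Gauge} on $v=8\tau\Pi\xi$. If it returns $\omega_i$ and $\|\omega_i\|\ge1/(8K\tau)$, add $i$ to $S$.

An added neuron is new, since $\ip{\omega_i}{v}=0$ for $i\in S$. It has $|z_i(p)|=\|\Pi_0J_i\|/\|\omega_i\|\le9K\tau$, so the second inclusion always holds. By Lemma~\ref{lem:ball}(b), the rows of $J$ indexed by $S$, $o$ and any two further neurons $i,l$ are independent. Hence $\Pi(\omega_i-\omega_l)\ne0$, and the probability that $\varphi(v)>1$ with a tied maximum is at most $n^22^{-N}$. We take $N=O(\lambda+\log n)$ so large that a tie occurs in some trial with probability at most $2^{-\lambda-1}$.

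Suppose that some $l\notin S$ has $|z_l(p)|\le\tau$. Lemma~\ref{lem:ball}(b) gives $\|\Pi J_l\|\ge1/2$, so $\|8\tau\Pi\omega_l\|\ge4$. For a unit vector $a$, the variable $Y=\ip a\xi$ is symmetric, with $\mathbb EY^2\ge1/3$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley--Zygmund inequality gives $\Pr[Y>1/4]\ge3/32$. Thus $\varphi(v)>1$ with probability at least $3/32$.

By Hoeffding's inequality, $\ip{\omega_i}v\le8K\tau\|\omega_i\|$ holds for all $i$ except with probability $ne^{-K^2/2}\le1/64$. When both events occur, the maximizing neuron passes the test. Each trial therefore enlarges $S$ with probability at least $1/16$, until the first inclusion holds. At most $n$ enlargements are possible, which gives the stated number of trials.\qed
\end{proof}

\subsection{Recovering a Partial Normalized Signature}

Put $\varepsilon_i=1-2P_i$, so that $\varepsilon_iz_i(p)<0$.

\begin{lemma}\label{lem:pairs}
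For every $T\subseteq S$ with $|T|\in\{1,2\}$, the pattern $P\oplus T$ occurs in $\Ball(x,9H)$, and one call of \textsc{Cross} returns a positive multiple $h_T$ of $f^{P\oplus T}$.
\end{lemma}
\begin{proof}
The adversary computes the shortest $v\perp J_o$ with $\ip{\omega_i}v=1$ for $i\in T$ and $\ip{\omega_i}v=0$ for $i\in S\setminus T$. With $S^+=S\cup\{o\}$, this vector is
\[
v=J_{S^+}^\top\big(J_{S^+}J_{S^+}^\top\big)^{-1}r,
\]
where $r_i=-z_i(p)$ on $T$ and $r$ vanishes elsewhere. Since $\|r\|\le13K\tau$, Lemma~\ref{lem:ball}(b) gives $\|v\|\le14K\tau\le0.14H$. For each neuron $l\notin S$ it also gives
\[
|\ip{J_l}v|\le\frac{13K\tau}{25K-1}<\tau<|z_l(p)|.
\]
So $q=p+v$ is in the closure of the cell of $P$, it has $f(q)=0$, and its critical neurons are exactly those of $T$.

Let $\gamma$ and $\nu_i$ be positive rational multiples of $J_o$ and $\omega_i$ with norms in $[0.99,1.01]$. By Lemma~\ref{lem:ball}(a), $\nu_i=\varepsilon_it_iJ_i+t_i'J_o$ with $0.98\le t_i\le1.02$ and $|t_i'|\le5\alpha$. Put
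\[
q_\pm=q+\eta\Big(\sum_{i\in T}\nu_i\pm\gamma\Big),
\]
with $0<\eta\le\tau$ so small that no neuron outside $T$ changes sign. Lemma~\ref{lem:ball}(d) gives $\varepsilon_iz_i(q_\pm)\ge0.9\eta$ for $i\in T$, and $\pm f(q_\pm)\ge0.9\eta$. Both points are thus interior to the convex cell of $P\oplus T$. Apply \textsc{Cross} to them.\qed
\end{proof}

\subsection{Undoing the Normalization}\label{sec:scale}

Let $h_\emptyset$ be the multiple of $f^P$ returned in Lemma~\ref{lem:move}.

\begin{lemma}\label{lem:chart}
From $p$ and the functions $h_T$, for $T\subseteq S$ with $|T|\le2$, one computes a chart at $y$ with neuron set $S$, without further queries.
\end{lemma}
\begin{proof}
For $i,l\in S$ define
\[
U_i=\varepsilon_ig_iz_i^P,\qquad m_{il}=\varepsilon_ig_iL_{il}/g_l .
\]
Since $L$ is strictly triangular, $m_{il}m_{li}=0$. For $i\ne l$, Eq.~\eqref{eq:patterns} gives
\begin{equation}\label{eq:four}
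f^{P\oplus\{i\}}=f^P+U_i,\qquad
f^{P\oplus\{i,l\}}=f^P+(1+m_{li})U_i+(1+m_{il})U_l .
\end{equation}
We have $1+m_{li}\ne0$. Otherwise $m_{il}=0$ and $f^{P\oplus\{i,l\}}=f^{P\oplus\{l\}}$, which contradicts (N1) for the pattern $P\oplus\{l\}$.

Write $h_\emptyset=c'f^P$, $h_{\{i\}}=c'a_if^{P\oplus\{i\}}$ and $h_{\{i,l\}}=c'\kappa f^{P\oplus\{i,l\}}$, with unknown positive $c',a_i,\kappa$. The functions $h_\emptyset,h_{\{i\}},h_{\{l\}}$ are independent, because $J_o,J_i,J_l$ are independent and $g_ig_l\ne0$. The adversary solves
\[
h_{\{i,l\}}=\rho_0h_\emptyset+\rho_ih_{\{i\}}+\rho_lh_{\{l\}} .
\]
By~\eqref{eq:four}, $\rho_0=-\kappa(1+m_{il}+m_{li})=-\kappa(1+m_{il})(1+m_{li})$ and $\rho_i=\kappa(1+m_{li})/a_i$. Hence
\begin{equation}\label{eq:key}
R_{il}:=-\rho_0/\rho_i=a_i(1+m_{il}).
\end{equation}

Fix $i$ and let $l$ run through $S\setminus\{i\}$. At least two of these $l$ are terminal, and they have $m_{il}=0$. The nonzero $m_{il}$ are pairwise distinct by (N2). So $a_i$ is the only repeated value among the $R_{il}$. The adversary thereby obtains
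\[
m_{il}=R_{il}/a_i-1,\qquad c'U_i=h_{\{i\}}/a_i-h_\emptyset,\qquad
\operatorname{sign}g_i=-\operatorname{sign}U_i(p).
\]

Now let $y'\in\Ball(y,\tau/4)$, and let $l$ be a neuron outside $S$. Lemma~\ref{lem:move} and the Lipschitz bound give $|z_l(y')-z_l(p)|<\tau<|z_l(p)|$. So $l$ is not critical at $y'$, and it has the same state there as at $p$. Only neurons of $S$ then contribute to~\eqref{eq:flip}, and $e_i=\sigma(\varepsilon_iz_i)$. With $V_i=\varepsilon_ig_iz_i$ and $E_i=g_ie_i$, that equation reads, on $\Ball(y,\tau/4)$,
\[
V_i=U_i+\sum_{l\in S}m_{il}E_l,\qquad
E_i=(\operatorname{sign}g_i)\,\sigma\big((\operatorname{sign}g_i)V_i\big),\qquad
f=f^P+\sum_{i\in S}E_i .
\]
After multiplication by $c'$, every coefficient of this system is known. The nonzero entries of $(m_{il})$ form an acyclic graph, so the system is a ReLU network. It is the required chart.\qed
\end{proof}

\subsection{Simulating the Raw-Output Oracle}

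The next two theorems are stated for the actual label oracle. Their running times use Lemma~\ref{lem:ops} of Section~\ref{sec:inst}.

\begin{theorem}\label{thm:sim}
Let rational points $x_\pm$ be given, with $f(x_+)>0>f(x_-)$ and $[x_+,x_-]\subseteq\Omega$. A randomized hard-label algorithm fixes $c>0$, and then returns $c\,f(x)$ exactly for any rational query $x$ with $[x_+,x]\subseteq\Omega$. The set-up and each answer fail with probability at most $2^{-\lambda}$. Their time is polynomial in $n,d_0,\beta,\lambda$, the bit lengths of $x_\pm,x,H,\alpha$, and $(\|x_--x_+\|+\|x-x_+\|)/\tau$.
\end{theorem}
\begin{proof}
Apply \textsc{Cross} to $\{x_+,x_-\}$. It returns a waypoint $y_0$ and a function $c\,f^{P(y_0)}$, which defines $c$.

Given $x$, cut both segments into pieces of length at most $\tau/10$. Move each endpoint of a piece by a random vector of norm at most $\tau/1000$, drawn from a fine grid. The moved points are waypoints unless they fall on one of the at most $n2^n$ hyperplanes $z_i^Q=0$ with $J_i^Q\ne0$. Add $y_0$, and join waypoints at distance at most $\tau/8$. The resulting graph is connected, and every point of the two segments is within $\tau/8$ of a waypoint.

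Traverse a spanning tree from $y_0$. At a waypoint $y$, where $c\,f^{P(y)}$ is known, Lemmas~\ref{lem:move}--\ref{lem:chart} produce a chart. Rescale its output so that its affine piece at $y$ is $c\,f^{P(y)}$. The chart then equals $c\,f$ on $\Ball(y,\tau/4)$, and it supplies $c\,f^{P(y')}$ for every neighbor $y'$. One of the charts covers $x$ and gives $c\,f(x)$.

There are polynomially many random steps, and a union bound controls the failure probability. Bit lengths do not accumulate along the tree, since the waypoints are fixed beforehand and the carried function is always $c$ times a member of the model signature.\qed
\end{proof}

\subsection{Extracting a Model}

We use two results from learning theory. First, suppose that a family of sets has $D$ real parameters, and that membership is a Boolean combination of $t$ polynomial equations and inequalities of degree at most $r$. Then its VC dimension is at most $2D\log_2(8ert)$~\cite{GJ}. Second, for a family of VC dimension $V$, a sample of size $O((V\log(1/\delta)+\lambda)/\delta)$ meets every member of mass at least $\delta$, except with probability $2^{-\lambda}$~\cite{BEHW}.

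\begin{theorem}\label{thm:ext}
Let $\mu$ be a distribution on $\beta$-bit points of norm at most $R$, under which $\{f>0\}$ and $\{f<0\}$ have mass at least $\delta$. A hard-label algorithm takes
\[
M=O\big((n^2(n+d_0)\log(1/\delta)+\lambda)/\delta\big)
\]
unlabeled samples and returns a ReLU network $\widehat f$ with at most $n$ neurons, such that $\Pr_\mu[\widehat f=c\,f]\ge1-\delta$ for some $c>0$. It fails with probability at most $2^{-\lambda}$ plus the probability that a segment between two samples leaves $\Omega$. Its time is polynomial in $M,\beta,R/\tau$ and the bit lengths of $H,\alpha$.
\end{theorem}
\begin{proof}
\emph{Values of the output.} Except with probability $2e^{-\delta M}$, both signs occur among the samples $x_1,\dots,x_M$. Apply \textsc{Cross} to the samples, and renumber them so that $y_0$ is found on the translate of $[x_1,x_2]$. Cover the connected set $\Lambda=\bigcup_t[x_1,x_t]$ by waypoints as above. One traversal gives a chart at each waypoint, and all the values $c\,f(x_t)$.

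\emph{Values of the neurons.} Let $Z$ be the set of neurons that occur in these charts. For each occurrence of a neuron $j$, traverse the tree again from that waypoint, with $j$ tracked. By Lemma~\ref{lem:collect}, each new chart contains $j$, even where $z_j$ is far from zero at the waypoint itself. The carried function $c_jz_j^{P(y)}$ identifies $j$ in the chart and fixes its scale. This gives $c_jz_j(x_t)$ for all $t$, with one constant $c_j\ne0$. Two traversals concern the same neuron exactly when their affine functions at $y_0$ are proportional. Keep one traversal for each neuron.

\emph{Fitting.} A neuron $i\notin Z$ is never critical on $\Lambda$, so $\sigma(z_i)$ is identically $0$ or identically $z_i$ there. For $i\in Z$ we use $\sigma(z_i)=(z_i+|z_i|)/2$. By induction on $j$, on the samples every $z_j$, including $z_o$, lies in the span of the constant $1$, the input coordinates, and the $|c_iz_i|$ with $i\in Z$ and $i<j$.

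Build a circuit of absolute-value gates greedily. Look for an unplaced $j\in Z$ whose sample vector $(c_jz_j(x_t))_t$ lies in the span of the constant, the input coordinates and the outputs of the gates already placed. Place a gate with this linear combination as its input. The smallest unplaced $j$ always qualifies, so all of $Z$ gets placed. Finally express $(c\,f(x_t))_t$ in the same way. Substituting $|t|=2\sigma(t)-t$ gives a ReLU network $\widehat f$ with $|Z|\le n$ neurons that equals $c\,f$ on all samples.

\emph{Generalization.} Consider the sets $\{(x,t):F(x)\ne t\}$, where $F$ ranges over networks with $n$ neurons. They have $O(n(n+d_0))$ parameters. Listing all activation patterns expresses membership through $O(n2^n)$ polynomial conditions of degree $O(n)$. So the VC dimension is $O(n^2(n+d_0))$. The set for $F=\widehat f/c$ misses the sample $(x_t,f(x_t))_t$. With the stated probability, it therefore has mass less than $\delta$.\qed
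\end{proof}

\section{Instantiating the Attacks with Finitely Many Bits}\label{sec:inst}

\subsection{Small Steps and Exact Zeros}

The coefficients of every $z_j^Q$ are multiples of $2^{-(n+1)\beta}$ of magnitude $2^{O(n\beta)}$. Hence, at a rational point, each $z_j^Q$ either vanishes or is at least $2^{-\mathrm{poly}}$ in absolute value. The polynomial depends only on $n,d_0,\beta$ and the bit length of the point. So the adversary can compute a step size, of polynomial bit length, below which no nonzero $z_j^Q$ changes sign. Such a step is called \emph{small}. This is how $\eta$ is chosen in Lemma~\ref{lem:pairs}.

On a rational segment whose endpoints have different labels, binary search maintains a parameter interval with $f\le0$ at one end and $f>0$ at the other. This interval contains a zero of $f$ that is the root of a nonconstant affine piece, and so has denominator at most a known $D=2^{\mathrm{poly}}$. Once the interval is shorter than $1/(2D^2)$, it contains only one rational with such a denominator, and continued fractions recover it. Thus an exact zero is found in polynomial time.

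\subsection{Implementing the Two Operations}

\begin{lemma}\label{lem:ops}
\textsc{Cross} and \textsc{Gauge} can be implemented with label queries in time polynomial in $n,d_0,\beta,\lambda$ and the bit lengths of $\tau$ and of their inputs, with failure probability at most $2^{-\lambda}$.
\end{lemma}
\begin{proof}
\textsc{Cross}. Translate the $M$ given points by a small random vector $\zeta$, from a grid with $2^N$ values in each coordinate. Pick two translated points with different labels and find an exact zero $p$ between them. Its pattern $P$ is non-degenerate by (R5), and $J_o^P\ne0$ by Lemma~\ref{lem:ball}(a).

For a non-degenerate $P$ and $Q\ne P$, the set $\{f^P=f^Q=0\}$ is empty or has codimension two. The vectors $\zeta$ that move a given line onto a point of this set lie in a hyperplane. So $p$ is plain except with probability $M^24^n2^{-N}$.

The normal is now found as for a linear classifier~\cite{LM,Chen}. Small steps from $p$ reveal a coordinate $a$ with $J^P_{oa}\ne0$, and the sign of this entry. For another coordinate $b$, move from $p$ by $\eta'$ along axis $b$, and find the exact zero within distance $\eta$ along axis $a$. Here $\eta$ is small, and $\eta/\eta'=2^{\mathrm{poly}}$ exceeds every possible ratio of coefficients. This gives $J^P_{ob}/J^P_{oa}$. Together with $f^P(p)=0$, these ratios determine $f^P/|J^P_{oa}|$.

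\textsc{Gauge}. Let $t^*=1/\max(1,\varphi(v))$. By~\eqref{eq:facet}, for $0<t<t^*$ the point $p+tv$ is a zero of $f$ in the interior of the cell of $P$. For $t^*<t\le1$ it has a pattern $Q\ne P$. Since $p$ is plain, $f^Q(p+tv)$ has at most one root $t$. These roots and $t^*$ have denominators at most a known $D=2^{\mathrm{poly}}$.

Let $t$ be an odd multiple of $2^{-N}$, where $2^N>100D^2$. Then $t$ is neither one of these roots nor $t^*$. Small steps from $p+tv$ in the directions $\pm J_o^P$ therefore give different labels exactly when $t<t^*$. Binary search over such $t$, followed by continued fractions, finds $t^*$ and hence $\max(1,\varphi(v))$.

If $\varphi(v)>1$ is attained only by $i$, then $\ip{\omega_i}v$ exceeds $1$ and every other $\ip{\omega_l}v$ by at least $2^{-\mathrm{poly}}$. So $\max(1,\varphi)$ equals $\ip{\omega_i}{\cdot}$ within distance $2^{-\mathrm{poly}}$ of $v$. Finite differences along the columns of $\Pi_0$ give $\omega_i$ exactly.\qed
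\end{proof}

\section{Networks Close to a Gaussian Initialization}\label{sec:random}

This section concerns fully connected layered networks.

\begin{definition}[Generic Parameters]\label{def:generic}
A pattern is \emph{wide} if it has at least two active neurons in every hidden layer. The parameters $\theta$ are generic if every wide pattern is non-degenerate.
\end{definition}

\begin{lemma}\label{lem:generic}
If each parameter is drawn independently and uniformly from a set of $2^{4n}$ values, then $\theta$ is generic with probability at least $1-2^{3-n}$.
\end{lemma}

\begin{lemma}\label{lem:rip}
There is an absolute constant $C$ with the following property. Fix $x$ and $s\ge1$, and let $\bar P$ be the pattern of $x$ under $\theta_0$. If $n\ge2$ and $Ck\sqrt{s\ln n/w}\le1$, then under $\theta_0$ we have $\Delta_s(\bar P)\le Ck\sqrt{s\ln n/w}$ with probability at least $1-n^{-s}$.
\end{lemma}

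These lemmas are proved in Appendices~\ref{app:generic} and~\ref{app:rip}. Assume now the size conditions of Theorem~\ref{thm:main}, which imply $k\le w^{0.01}$. Take
\[
H=w^{0.06},\qquad\alpha=w^{-0.12},\qquad s=\lceil w^{0.72}\rceil,\qquad s'=\lceil w^{0.975}\rceil,
\]
with $H$ and $\alpha$ rounded to powers of two. Then $\tau=\Theta(w^{-0.06})$ and $K=O(\sqrt{\ln w})$.

\begin{lemma}\label{lem:regular}
Fix $x$ with $\|x\|\le2\sqrt{d_0}$. Except with probability $\exp(-c_0w^{0.11})$ over $\theta_0$, where $c_0>0$ is absolute, $x$ is regular for all generic $\theta$ close to $\theta_0$.
\end{lemma}
\begin{proof}
Let $u$ be the vector of pre-activations of $x$ under $\theta_0$, and $\bar P$ its pattern. Each estimate below fails with probability at most $\exp(-c_1w^{0.11})$, for an absolute $c_1>0$.

\emph{The vector $u$.} Given the earlier layers, the entries of $u$ in layer $\ell$ are independent $N(0,v_\ell)$, where
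\[
v_1=1+\|x\|^2/d_0\le5,\qquad v_{\ell+1}=1+2\|\sigma(u^{(\ell)})\|^2/d_\ell .
\]
Bernstein's inequality gives $v_{\ell+1}\le1+(1+w^{-1/4})v_\ell$ for all $\ell$. Hence $1\le v_\ell=O(k)$, and the Gaussian tail bound gives $|u_j|\le H$ for all $j$.

Given the earlier neurons, $|u_i|\le t$ has probability at most $t$. By the Chernoff bound, at most $2nt$ neurons satisfy it, except with probability $e^{-nt/3}$. With $t=s/(4n)$, every set $T$ of $s$ neurons has
\[
\|u_T\|\ge\sqrt{s/2}\cdot s/(4n)\ge w^{0.07}/6>20H .
\]
With $t=11K\tau$, the count in (R3) is $O(Kw^{0.95})$, which is at most $s'-\alpha^{-2}$. In the last hidden layer, $|u_i|\le\tau/10$ has conditional probability at least a constant times $\tau/\sqrt k$. The Chernoff bound gives more than $w^{0.9}>\alpha^{-2}$ such neurons, which is (R4).

\emph{The matrices at $\theta_0$.} Write $D,G,J,L$ for the matrices of $\bar P$ under $\theta_0$. Lemma~\ref{lem:rip} gives
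\[
\Delta_s=O(w^{-0.13}\sqrt{\ln w})=o(\alpha),\qquad
\Delta_{s'}=O(w^{-0.0025}\sqrt{\ln w})=o(1/K).
\]
Splitting the indices into $O(w^{0.035})$ blocks of size at most $s'$ shows that $\|L\|$ and $\|J\|^2$ are $O(w^{0.035})$. So is $\|G\|$, because $G=I+LD$.

\emph{The perturbation.} Mark the corresponding objects under $\theta$ by a prime, and let $\dot W,\dot A,\dot b$ be the changes in the parameters. By~\eqref{eq:close} and the block structure of $W$, we have $\|\dot W\|,\|\dot A\|\le w^{-0.49}$. Hence $G'=(I-G\dot WD)^{-1}G$ has norm $O(w^{0.035})$. Subtracting the defining equations gives
\begin{gather*}
L'-L=G'\dot W(I+DL),\qquad J'-J=G'(\dot A+\dot WDJ),\\
(z')^{\bar P}(x)-u=G'(\dot Ax+\dot b+\dot WDu).
\end{gather*}
The first two identities change $\Delta_s$ and $\Delta_{s'}$ by $O(w^{-0.4})=o(\alpha)$, so (R2) and (R3) hold. In the third, each of the $k+1$ layers of the vector in parentheses has norm $O(w^{0.01}\sqrt k)$. The right-hand side thus has norm $O(w^{0.045}k)=O(w^{0.055})$, which is at most $H$. This is (R1).

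\emph{Non-degeneracy.} Let $Q$ occur in $\Ball(x,10H)$ under $\theta$. If some layer had at most one active neuron, then $J_o^Q$ would be a multiple of $J_i^Q$ for a neuron $i$ of that layer. Lemma~\ref{lem:ball}(a) excludes this. So $Q$ is wide, and genericity gives (R5).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Place points at spacing at most $1$ on all segments between points of $X$. There are at most $|X|^2(4\sqrt{d_0}+2)$ of them. By Lemma~\ref{lem:regular}, except with probability $\exp(-w^{0.1})$, all of them are regular for all generic $\theta$ close to $\theta_0$. Since $w^{0.05}+1\le H$, every segment with endpoints in $X^+$ then lies in $\Omega$. Part (a) follows from Theorem~\ref{thm:sim}.

For part (b), apply Theorem~\ref{thm:ext} with $\lambda=w$. Its sample is independent of $\theta_0$ and has at most $\exp(w^{0.09})$ points, so it may serve as $X$. The failure probability is at most $\exp(-w^{0.1})+2^{-w}$.\qed
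\end{proof}

\section{Conclusion}

Along segments where a scalar-output ReLU network is regular, exactly computed labels give its raw output up to one positive constant in polynomial time. For generic networks close to a Gaussian initialization, with the sizes of Theorem~\ref{thm:main}, this yields a provable hard-label extraction at depth polynomial in the width. Several problems remain open.
\begin{itemize}
\item Treat vector outputs, where the goal is to obtain all differences of logits.
\item Reduce the number of bits per query from polynomial to logarithmic.
\item Allow larger depth and very unequal widths. We have not optimized the exponents.
\item Find a substitute for regularity when training makes the gradients of many neurons strongly correlated.
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

Write $J,L$ for the matrices of $\bar P$, and put $\alpha'=1/(100K)$. Let $y\in\Ball(x,10H)$ have pattern $Q$, and let $F=\{i:Q_i\ne\bar P_i\}$. If $|T|\le s'$, then $\|J_T\|\le1.01$ by (R3), and so by (R1)
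\[
\|(z^{\bar P}(y)-u)_T\|\le\rho:=1.01\|y-x\|+H\le11.1H .
\]
Apply~\eqref{eq:flip} with the pattern $\bar P$. The vector $e(y)$ is supported on $F$. For $i\in F$, one of $z_i(y),u_i$ is positive and the other is not. Hence both $|e_i(y)|$ and $|u_i|$ are at most $|z_i(y)-u_i|$.

Let $F'$ consist of the first $\min(s,|F|)$ elements of $F$. Since $L$ is triangular, the rows $F'$ of~\eqref{eq:flip} involve only $e_{F'}$. Thus
\[
\|(z(y)-u)_{F'}\|\le\rho+\alpha\|(z(y)-u)_{F'}\| .
\]
It follows that $\|u_{F'}\|\le\rho/(1-\alpha)<20H$. By (R2), $|F'|<s$. Therefore $F=F'$ and $\|e(y)\|\le\rho/(1-\alpha)$.

\emph{Part (c).} For $|T|\le s'$, Eq.~\eqref{eq:flip} now gives $\|(z(y)-u)_T\|\le\rho+\alpha'\rho/(1-\alpha)$. This is at most $3.1H$ when $\|y-x\|\le2H$. Taking $|T|=1$ gives $|z_j(y)|\le4.1H$. A set of $\lceil\alpha^{-2}/1000\rceil\le s'$ indices, each with deviation above $\tau/10=100\alpha H$, would have squared norm above $10H^2$, which is impossible.

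\emph{Parts (a) and (b).} Taking gradients in~\eqref{eq:patterns} gives $J^Q=J+L(D_Q-D_{\bar P})J^Q$. The rows in $F$ give $\|J_F^Q\|\le1.01/(1-\alpha)\le1.02$. Hence $\|J_j^Q-J_j\|\le1.02\alpha$ for every $j$, and $\|J_T^Q-J_T\|\le1.02\alpha'$ for $|T|\le s'$. Expanding the inner products gives errors of at most $4\alpha$ and $4\alpha'$ respectively.

\emph{Part (d).} A segment in the ball splits into finitely many intervals of constant pattern. On an interval with pattern $Q'$, the function $z_l$ equals $z_l^{Q'}$. Apply part (a) on each interval and sum.\qed

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

Fix a wide pattern $P$. We show that (N1) and (N2) follow from the non-vanishing of certain nonzero polynomials in $\theta$, each of degree at most $2k+2$.

For $Q\ne P$, consider $J_{o1}^P\,f^Q(0)-J_{o1}^Q\,f^P(0)$. The coefficient of the output bias in this polynomial is $J^P_{o1}-J^Q_{o1}$. Now $J^P_{o1}$ is a sum of distinct monomials, one for each path from the first input coordinate to the output through active neurons. This set of paths is nonempty and determines $P$. So the polynomial is nonzero. Where it does not vanish, $f^P$ and $f^Q$ are independent.

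For (N2), only neurons in layers before that of $i$ matter. For two of them, $j\ne j'$, consider $L^P_{ij}g^P_{j'}-L^P_{ij'}g^P_j$. Assume that the layer of $j$ is not after that of $j'$. Since $P$ is wide, there is a path from $j$ to $i$ that avoids $j'$, and then a disjoint path from $j'$ to the output, both with active interior neurons. Give the edges of these paths weight $1$ and all other edges weight $0$. The polynomial then takes the value $1$.

There are at most $4^n+2^nn^3$ polynomials in all, and $k\le n/2$ if a wide pattern exists. By the Schwartz--Zippel lemma, one of them vanishes with probability at most $(4^n+2^nn^3)(n+2)2^{-4n}\le2^{3-n}$.\qed

\section{Proof of Lemma~\ref{lem:rip}}\label{app:rip}

We first make the pattern independent of the weights, by a sign symmetrization as in~\cite{HN}. Give each neuron $i$ an independent uniform sign $\varsigma_i$, and give the inputs and the output the sign $+1$. Multiply each weight by the signs of its two ends, and each bias by the sign of its neuron. The resulting parameters $\theta_0'$ have the law of $\theta_0$ and are independent of $\varsigma$. For a fixed pattern, this operation conjugates $JJ^\top$ and $L$ by a diagonal sign matrix, so it preserves $\Delta_s$.

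Given $\theta_0'$ and the signs of the earlier neurons, the pre-activation of neuron $i$ at $x$ under $\theta_0$ is $\varsigma_i$ times a determined number, which is almost surely nonzero. So $\bar P$ is uniform and independent of $\theta_0'$. We may therefore assume that $\bar P$ is uniform and independent of the weights.

Fix unit vectors $a,a'\in\R^{n+1}$, with blocks $a_\ell,a'_\ell$ in layer $\ell$. Let $D_\ell$ be the diagonal mask of layer $\ell$. Define, backwards from $r_{k+1}=a_{k+1}$,
\[
\xi_\ell=(A^{(\ell+1)})^\top r_{\ell+1}\quad(0\le\ell\le k),\qquad r_\ell=a_\ell+D_\ell\xi_\ell\quad(1\le\ell\le k).
\]
Then $r=G^\top a$, $J^\top a=\xi_0$ and $a^\top La'=\sum_{\ell=1}^k\ip{\xi_\ell}{a'_\ell}$.

For $\ell\ge1$, given the later layers, $\xi_\ell$ has law $N(0,2\|r_{\ell+1}\|^2I/d_\ell)$ and is independent of $D_\ell$. Let $1\le t\le w$ and $\epsilon=C_1\sqrt{t/w}$, for a large absolute constant $C_1$. By Bernstein's inequality and the Gaussian tail bound~\cite{Ver}, except with probability $6e^{-t}$,
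\[
\big|\|D_\ell\xi_\ell\|^2-\|r_{\ell+1}\|^2\big|\le\epsilon\|r_{\ell+1}\|^2,\qquad
|\ip{D_\ell\xi_\ell}{a_\ell}|,\ |\ip{\xi_\ell}{a'_\ell}|\le\epsilon\|r_{\ell+1}\| .
\]
Likewise $\big|\|\xi_0\|^2-\|r_1\|^2\big|\le\epsilon\|r_1\|^2$. If $5(k+1)\epsilon\le1$, backward induction shows that $\|r_\ell\|^2\le2$, and that $\|r_\ell\|^2$ differs from $\|r_{\ell+1}\|^2+\|a_\ell\|^2$ by at most $5\epsilon$. So, except with probability $6(k+1)e^{-t}$,
\[
\big|\|J^\top a\|^2-1\big|\le5(k+1)\epsilon,\qquad|a^\top La'|\le2k\epsilon .
\]

Choose a $1/4$-net of the unit sphere of each coordinate subspace of dimension $2s$. Together these nets have at most $(9(n+1))^{2s}$ points. Take a union bound over pairs of net points, with $t=C_2s\ln n$. The hypothesis of the lemma, for $C$ large, ensures $t\le w$ and $5(k+1)\epsilon\le1$. The norm of a bilinear form, or of a symmetric quadratic form, is at most twice its largest absolute value on such nets~\cite{Ver}. Every $s\times s$ submatrix lies in a principal $2s\times2s$ submatrix, and the lemma follows.\qed

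\end{document}
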